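# Echo Chambers And Learning: A Potential and A Sharp Robustness Result

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study observational learning with two states and two actions when agents' beliefs about one another may be far from the truth. Some agents act on private signals alone. Those who learn from the history agree on how informative these agents are, and their errors satisfy two conditions. Errors are *reciprocal*: one group overweights another as much as it is overweighted in return. They are also *diverse*: each includes an additive idiosyncratic bias with a bounded density, whose range may be arbitrarily small. We show that the population's beliefs almost surely approach the equilibrium set of a static potential game. Learning is complete for all payoffs and all nearby models if and only if the truth is the only equilibrium and is strict. When errors concern only the composition of the population and idiosyncratic biases are small, this holds whenever the least eigenvalue of the perception network is above an explicit, sharp threshold. In this class, echo chambers of any strength are harmless. Without reciprocity or diversity, errors about the mix of social learners remain harmless unless a sizable part of some group underestimates that group's size.

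KEYWORDS: Social learning, model misspecification, homophily, pluralistic ignorance

## 1 Introduction

A consumer sees that forty percent of recent buyers chose a product. What she should conclude depends on who those buyers were. Some acted on their own information, while others held opinions that she could have predicted. She rarely knows the mix, and a natural shortcut is to treat the people she knows as representative.

The resulting errors are large, and they differ from person to person. Someone surrounded by like-minded friends overestimates support for her view, as in the false consensus effect (Ross, Greene, and House 1977). Someone who mostly meets the other side underestimates it, as in pluralistic ignorance (Miller and McFarland 1987). Someone with ten acquaintances has no contact with most kinds of people.

Bohren and Hauser (2017, 2021) provide a framework for learning among finitely many types with such conflicting models. They prove that everyone learns the state when every model is close enough to the truth. For larger errors, they identify the locally stable outcomes. Local stability leaves the global question open, because groups may keep driving one another between beliefs even when the truth is the only stable outcome. This paper asks which *large* errors a society can tolerate.

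We work with two states, two actions and arbitrarily many types. Sociable agents, those who learn from the history, agree on how informative the other agents' actions are. Their remaining errors satisfy two conditions. The first, reciprocity, holds when people extrapolate from equally many acquaintances and acquaintance is mutual. The second, diversity, requires some continuous dispersion in an additive bias. Neither condition asks that errors be small.

Our first result (Theorem 1) is that the set of mistaken types almost surely approaches the set of equilibria of a static game. If that set is countable, the belief of almost every type converges. Our second result (Theorem 2) is an exact criterion. Learning is complete for all payoffs and all sufficiently close models if and only if the truth is a strict equilibrium and there is no other. Both results fail without reciprocity (Proposition 3).

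Our third result (Theorem 3) evaluates this criterion when agents err only about the composition of the population and idiosyncratic biases are small. Let $w^*$ be the largest share of mistaken types that misleads no one even if it goes unnoticed, and suppose $w^*<1/2$. Learning is complete whenever the least eigenvalue of the perception network is at least
$$-\frac{w^*}{1-w^*},$$
and this bound cannot be improved. Positive eigenvalues, which measure segregation, play no role. What can entrench a false belief is disproportionate exposure to the other side.

Our last main result (Theorem 4) drops reciprocity and diversity. If agents err only about the distribution of sociable types, learning is complete whenever an index of pluralistic ignorance is small. Some such condition is needed. Theorem 2(2) in the 2017 version of Bohren and Hauser asserts that errors about this distribution are always harmless, and we give a counterexample.

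The obstacle in the proofs is that each type weighs an action by its own factor, which changes with everyone else's beliefs. We show that on every history, the log likelihood ratios of types with different biases separate linearly in time. Few types are therefore ever undecided. Each type that changes its mind raises a potential, whatever weight it has put on the evidence, and the errors in this calculation are summable.

That symmetric interactions yield a potential regardless of adjustment speeds is an idea of Hopfield (1982) and Cohen and Grossberg (1983). Its counterparts for fictitious play are due to Monderer and Shapley (1996) and Hofbauer and Sandholm (2002). Diversity plays a role similar to purification in Ellison and Fudenberg (2000). The inequality behind Theorem 3 adapts Hoffman's ratio bound (Haemers 2021), and Proposition 3 adapts the cycles of Shapley (1964) and Jordan (1993).

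Our equilibria are Berk-Nash equilibria (Esponda and Pouzo 2016). Esponda, Pouzo, and Yamamoto (2021) and Fudenberg, Lanzani, and Strack (2021) study the long-run behavior of a single misspecified agent. Frick, Iijima, and Ishii (2023) and Esponda and Pouzo (2025) obtain global conclusions by iterated elimination. Frick, Iijima, and Ishii (2020, 2023) show that small misperceptions can destroy social learning when new information dries up, which we rule out. Gagnon-Bartsch (2017) studies taste projection. Extrapolation from acquaintances is the assortativity neglect of Frick, Iijima, and Ishii (2022). In Golub and Jackson (2012) and Aybas and Jackson (2026), homophily determines whom agents observe. Here all agents see the same history, and the network determines how they read it.

Section 2 presents the model, Section 3 the main results and Section 4 three applications. Most proofs are in the Appendix.

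## 2 The Framework

### 2.1 The Model

The state is $\omega\in\{L,R\}$, and each value has prior probability $1/2$. Agents $t=1,2,\dots$ each choose $a_t\in\{L,R\}$ after seeing all earlier actions and a private signal. Given the state, types and signals are independent of each other and i.i.d. across agents. Throughout, the realized state is $R$.

**Types and Payoffs.** With probability $1-\beta\in(0,1)$ an agent ignores the history. Such an agent is either *autarkic*, and follows her signal, or *committed* to one action. Let $n^\omega$ be the probability in state $\omega$ that an agent ignores the history and chooses $L$.

With probability $\beta$ the agent is *sociable*. Her type $\theta=(\xi,b)$ is drawn from a probability measure $\mu$ on $\Xi\times[-\bar b,\bar b]$, where $\Xi$ is any measurable space. We call $\xi$ her *position* and $b$ her *bias*, and write $m$ for the distribution of positions.

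Type $\theta$ loses $u_\theta$ from choosing $L$ in state $R$, and $1-u_\theta$ from the opposite mistake. Payoffs are summarized by $v_\theta=\log(u_\theta/(1-u_\theta))$, which may be any bounded measurable function of $\theta$.

**Models of Inference.** A sociable agent reads her signal as a log likelihood ratio $\ell$ in favor of $L$. Let $G^\omega(y)$ be the true probability that $y+\ell\ge0$ in state $\omega$, and let $\hat G^\omega(y)$ be the probability that sociable agents assign to this event. Since they regard $\ell$ as a log likelihood ratio, $\hat G^L\ge\hat G^R$. Assume $|\ell|$ has a finite mean under each of these distributions.

Type $(\xi,b)$ perceives $n^\omega$ to be $\hat n^\omega+b$. For example, $b$ may be her error about the balance between the two committed groups. She believes that sociable agents with types in a set $A$ arrive with probability $\beta\int_AK(\xi,\xi')\,d\mu(\theta')$. The *perception network* $K$ is bounded, measurable and nonnegative, and correct perception is $K\equiv1$. Write
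$$Kz(\xi)=\int K(\xi,\xi')z(\theta')\,d\mu(\theta'),\qquad \bar z=\int z\,d\mu,\qquad \langle z,z'\rangle=\int zz'\,d\mu .$$
As in Bohren and Hauser, the decision rule of each type is common knowledge.

**Assumption 1 (Information).** *$\Delta\equiv\hat n^L-\hat n^R>0$. For some $\zeta>0$, the numbers $n^R$, $n^R+\beta$, $\hat n^R-\bar b$ and $\hat n^L+\bar b+\beta K1(\xi)$ all lie in $[\zeta,1-\zeta]$.*

**Assumption 2 (Reciprocity).** *$K(\xi,\xi')=K(\xi',\xi)$.*

**Assumption 3 (Diversity).** *Given any position, the bias has a density bounded by a constant $\bar f$.*

The constant $\bar f$ may be as large as we like, so arbitrarily little dispersion suffices.

### 2.2 The Individual Decision-Problem

Let $x_t(\theta)$ be type $\theta$'s log likelihood ratio of $L$ to $R$ after $t$ actions, with $x_0=0$. She chooses $L$ if $x_t(\theta)+\ell\ge v_\theta$. The true probability that the next action is $L$, and type $\theta$'s perceived probability of this event in state $\omega$, are
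$$\psi_t=n^R+\beta\int G^R(x_t-v)\,d\mu,\qquad \hat\psi^\omega_t(\theta)=\hat n^\omega+b+\beta K\big[\hat G^\omega(x_t-v)\big](\xi).\tag{1}$$

### 2.3 Examples

**Correlation Neglect.** A constant $K\ne1$ misjudges the share of agents who imitate, as in Bohren (2016). The case $K\equiv0$ is the naive inference of Eyster and Rabin (2010).

**Partisan Bias.** A shared misreading of signals makes $\hat n^\omega$ and $\hat G^\omega$ incorrect. Groups can also lean in different directions, since the distribution of $b$ may depend on $\xi$.

**Extrapolating from Acquaintances.** Everyone has equally many acquaintances and takes them to be representative of sociable agents. Then $K$ is the density of the positions of an acquainted pair with respect to $m\times m$. It is symmetric, and $K1=1$.

## 3 Learning Dynamics

### 3.1 The Likelihood Ratio

Let $I_t$ be the indicator of $a_t=L$, and let $\chi(s)=1/(s(1-s))$. Bayes rule can be written as
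$$x_{t+1}(\theta)-x_t(\theta)=\int_{\hat\psi_t^R(\theta)}^{\hat\psi_t^L(\theta)}(I_{t+1}-s)\chi(s)\,ds.\tag{2}$$
Learning is *complete* if, almost surely, $x_t(\theta)\to-\infty$ for almost every $\theta$.

A *profile* is a measurable function $z$ from types to $[0,1]$. A *camp* is a profile with values in $\{0,1\}$, and its *members* are the types with $z=1$. The camp of mistaken types at time $t$ is $z_t=\mathbf 1\{x_t>0\}$. Profiles are compared in $L^1(\mu)$.

If the members of $z$ are certain of $L$ and all other types are certain of $R$, the true and perceived probabilities of action $L$ in state $R$ are
$$p(z)=n^R+\beta\bar z,\qquad q_\theta(z)=\hat n^R+b+\beta Kz(\xi).$$
The expected change in $x_t(\theta)$ is then
$$\gamma_\theta(z)=\Gamma(p(z),q_\theta(z)),\qquad\text{where}\quad \Gamma(p,q)=\int_q^{q+\Delta}(p-s)\chi(s)\,ds .$$

**Definition 1.** *A camp $z$ is an* equilibrium *if $z=\mathbf 1\{\gamma(z)>0\}$ almost everywhere. The set of equilibria is $\Lambda$.*

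Differentiation gives
$$\partial_q\Gamma=-\frac{p\Delta}{q(q+\Delta)}-\frac{(1-p)\Delta}{(1-q)(1-q-\Delta)}\le-\Delta.\tag{3}$$
For $p\in(0,1)$, the function $\Gamma(p,\cdot)$ falls from $+\infty$ to $-\infty$ on $(0,1-\Delta)$. It has a unique zero $h(p)$, which is smooth in $p$. Hence $\gamma_\theta(z)$ has the sign of
$$\varphi_\theta(z)=h(p(z))-q_\theta(z).$$
Under reciprocity, $\varphi$ is the gradient of the *potential*
$$U(z)=\int_0^{\bar z}h(n^R+\beta s)\,ds-\int(\hat n^R+b)z\,d\mu-\frac\beta2\langle z,Kz\rangle .$$

### 3.2 Main Results

**Asymptotic Learning Characterization.** Static equilibrium describes the long run, however large the errors are.

**Theorem 1.** *Assume Assumptions 1–3. Almost surely, $U(z_t)$ converges and the distance from $z_t$ to $\Lambda$ tends to zero. If $\Lambda$ is countable, then almost surely $z_t$ converges to some $z\in\Lambda$, and $x_t(\theta)/t\to\gamma_\theta(z)\neq0$ for almost every $\theta$.*

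With finitely many positions, and bias densities that are continuous and positive on compact intervals, $\Lambda$ is countable for almost every choice of the mean biases (Appendix A.1).

To study robustness, we allow arbitrary small departures from (1).

**Definition 2.** *Let $\delta\le\zeta/2$. In a* $\delta$-perturbation, *beliefs follow (2), and at every history $\psi_t$ and $\hat\psi^\omega_t(\theta)$ are within $\delta$ of the expressions in (1), evaluated at the current beliefs. Learning is* robustly complete *if there is a $\delta>0$ such that it is complete in every $\delta$-perturbation, for all payoffs.*

A perturbation must be measurable in $\theta$, but need not be reciprocal or diverse. For example, suppose there are finitely many positions and payoffs depend only on position. Rounding the biases to a fine grid gives a perturbation with finitely many types.

**Theorem 2.** *Assume Assumptions 1–3.*

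1. *Learning is robustly complete if and only if $\Lambda=\{0\}$ and $\operatorname{ess\,sup}_\theta\gamma_\theta(0)<0$.*
2. *Let $z\in\Lambda$, $\delta\in(0,\zeta/2]$ and $\eta>0$. Lower the biases of members by $\delta$ and raise all other biases by $\delta$. For suitable payoffs, with probability at least $1-\eta$, almost every member learns $L$ and almost every other type learns $R$.*

**Robustness to Large Errors.** Now suppose that, apart from their idiosyncratic biases, agents know $n^\omega$ and the total share of sociable agents.

**Assumption 4 (Correct Totals).** *$\hat n^\omega=n^\omega$ for both $\omega$, and $K1=1$.*

Let $\tau(q)\in(q,q+\Delta)$ be the value of $p$ at which $\Gamma(p,q)=0$. Define the *critical mass*
$$w^*=\frac{\tau(n^R-\bar b)-n^R}{\beta}.$$
A camp smaller than $w^*$ cannot mislead even the most biased type who is unaware of it. The critical mass is positive when $\bar b$ is small, and is approximately $(\Delta/2-\bar b)/\beta$ when $\Delta$ is small.

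Let $\lambda\in[0,1]$ be the smallest nonnegative number such that $\langle g,Kg\rangle\ge-\lambda\langle g,g\rangle$ for all $g\in L^2(\mu)$. If $K$ has a negative eigenvalue, its least eigenvalue is $-\lambda$. Otherwise $\lambda=0$.

**Theorem 3.** *Assume Assumptions 1–4 and $w^*>0$.*

1. *If $\lambda(1-w^*)\le w^*$, learning is robustly complete. If the inequality is strict, $\delta$ can be chosen to depend only on $\zeta,\Delta,\bar f,\beta,w^*$ and a positive lower bound on $w^*-\lambda(1-w^*)$.*
2. *Suppose $w^*<1/2$. For every $\lambda\in(w^*/(1-w^*),1]$ and $\eta>0$, there is a society with two positions, the same $n^L,n^R,\beta,\bar b$, and least eigenvalue $-\lambda$, which satisfies Assumptions 1–4 and has the following property. With probability at least $1-\eta$, a share $\lambda/(1+\lambda)$ of sociable types learns the wrong state.*

If $w^*\ge1/2$, part 1 covers every network allowed by the assumptions. Neither the threshold nor the tolerance in the strict case depends on the number of positions.

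**General Perceptions.** Finally, let $(\Theta,\mu)$ be any probability space of sociable types, finite or not. Each type knows the signal distributions, $n^\omega$ and $\beta$. She believes that sociable types have distribution $P_\theta$, where $P$ is an arbitrary Markov kernel. The second expression in (1) becomes
$$\hat\psi_t^\omega(\theta)=n^\omega+\beta\int G^\omega(x_t-v)\,dP_\theta.$$
Define the *index of pluralistic ignorance*
$$\kappa=\sup_{W\subseteq\Theta}\int_W\big(\mu(W)-P_\theta(W)\big)^+d\mu(\theta),$$
where $W$ ranges over measurable sets. It counts only underestimates of a group by that group's own members.

**Theorem 4.** *Consider this model with $0<n^R<n^L<1-\beta$. There exist $\kappa_0,\delta>0$, depending only on $n^R,n^L,\beta$, such that if $\kappa<\kappa_0$, then learning is complete in every $\delta$-perturbation, for all payoffs.*

The index is at most the average total variation distance between $P_\theta$ and $\mu$, so Theorem 4 covers small errors. It covers many large ones too. For instance, $\kappa=0$ if each type mixes $\mu$ with a point mass on herself, in any proportion.

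The condition on $\kappa$ cannot be removed. Take two equally common types, each convinced that every sociable agent is of the other type, and let $\Delta\le\beta/2$. If only the first is mistaken, then $p=n^R+\beta/2$. The first type has $q=n^R$ and positive drift, while the second has $q=n^R+\beta$ and negative drift. By Lemma 6 in Appendix A.2, for suitable payoffs they disagree forever with probability close to one. Both have correct beliefs about signals and about the autarkic share, so this contradicts Theorem 2(2) as stated in Bohren and Hauser (2017).

### 3.3 Proof of Theorem 1

The proof uses four lemmas, under Assumptions 1–3. The first three apply to any $\delta$-perturbation, including $\delta=0$. The letter $C$ denotes positive constants that depend only on $\zeta,\Delta,\bar f$ and may change from line to line.

The first lemma shows that few types are undecided, on any history.

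**Lemma 1.** *For all $t\ge1$, $\xi\in\Xi$, $y\in\mathbb R$ and $r\ge0$,*
$$\mu\big(|x_t-y|\le r\mid\xi\big)\le C(r/t+\delta).$$
*Moreover, $\psi_t$, $\hat\psi^R_t(\theta)$ and $\hat\psi_t^L(\theta)$ are within $C\delta+B/t$ of $p(z_t)$, $q_\theta(z_t)$ and $q_\theta(z_t)+\Delta$, respectively. The constant $B$ may also depend on payoffs and signal distributions.*

Let $S_t=\sum_{j<t}(I_{j+1}-\psi_j)$, a martingale with increments bounded by one. Consider a block of periods from $s\geq 1$ to $t>s$, with relative length $\varepsilon=(t-s)/s$. Call it *good* if
$$\varepsilon\le1,\qquad\delta\le\varepsilon^2,\qquad B/s\le\varepsilon,\qquad|S_t-S_s|\le\varepsilon(t-s).$$
Let $D(\xi)=\mu(z_t\ne z_s\mid\xi)$, and let $\|D\|$ be its norm in $L^2(m)$. Changes of mind raise the potential, up to a second-order error.

**Lemma 2.** *On a good block:*

1. *$|x_t(\theta)-x_s(\theta)-(t-s)\gamma_\theta(z_s)|\le C\varepsilon(t-s)$ for all $\theta$;*
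2. *$U(z_t)-U(z_s)\ge\|D\|^2/(C\varepsilon)-C\varepsilon^2$.*

The potential can stay constant while a type works off old evidence. We therefore also track the gap between past and current evidence,
$$\rho_t=\|x_t/t-\gamma(z_t)\|_{L^2(\mu)}.$$

**Lemma 3.** *There is a constant $C_1$, depending only on $\zeta,\Delta,\bar f$, such that the bounded process $V_t=\rho_t^2-C_1U(z_t)$ satisfies, on every good block,*
$$V_t\le V_s-\tfrac12\varepsilon\rho_s^2+C\varepsilon^2 .$$

**Lemma 4.** *Suppose $z^n=\mathbf 1\{X^n>0\}$ and $\|X^n-\gamma(z^n)\|_{L^2(\mu)}\to0$. Then a subsequence of $z^n$ converges to an element of $\Lambda$.*

To prove the theorem, set $\delta=0$ and use blocks with endpoints $t_j=j^4$. Their relative lengths satisfy $4/j\le\varepsilon_j=O(1/j)$, and their lengths are at least $4j^3$. By Azuma's inequality, the condition on $S$ fails in block $j$ with probability at most $2e^{-32j}$. Almost surely, all but finitely many blocks are therefore good.

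Since $\sum\varepsilon_j^2<\infty$, Lemmas 2 and 3 show that $U(z_{t_j})$ and $V_{t_j}$ converge and that $\sum\varepsilon_j\rho_{t_j}^2<\infty$. Thus $\rho_{t_j}$ converges, and its limit is zero because $\sum\varepsilon_j=\infty$. Within block $j$, both $U$ and $\rho$ change by $O(\varepsilon_j)$, by (4)–(6) in the Appendix. Hence $U(z_t)$ converges and $\rho_t\to0$.

By Lemma 4, the sequence $(z_t)$ is relatively compact and all its limit points lie in $\Lambda$. Its steps tend to zero by Lemma 1, so its limit set is connected. A countable connected metric space is a single point, so $z_t$ converges if $\Lambda$ is countable.

If $z_t\to z$, Lemma 1 and the boundedness of $K$ show that all true and perceived probabilities converge to their values at $z$. Since $S_t/t\to0$, equation (2) gives $x_t(\theta)/t\to\gamma_\theta(z)$. By (3), this limit is zero for at most one bias at each position, which is a null set. ∎

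## 4 Applications

### 4.1 Echo Chambers

**Set-up.** There are finitely many venues $c$, such as neighborhoods or online forums. An agent at position $\xi$ visits venue $c$ with probability $\Pr(c\mid\xi)$ and meets a random visitor. She takes the distribution of the people she meets for that of all sociable agents. Then
$$K(\xi,\xi')=\sum_c\frac{\Pr(c\mid\xi)\Pr(c\mid\xi')}{\Pr(c)},\qquad \langle g,Kg\rangle=\sum_c\Pr(c)\,E[g\mid c]^2\ge0 .$$
So $\lambda=0$, even under total segregation. This property is exactly what makes a network harmless in every informational environment.

**Proposition 1.** *Fix $\Xi$, $m$, a symmetric $K$ with $K1=1$, and $0<n^R<1-\beta$.*

1. *If $K$ has no negative eigenvalue, learning is robustly complete whenever Assumptions 1, 3 and 4 hold and $w^*>0$.*
2. *Otherwise, for every sufficiently small $\Delta$ and every $\eta>0$, there are biases and payoffs such that these conditions hold, yet a positive mass of types learns the wrong state with probability at least $1-\eta$.*

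**Intuition and Discussion.** A mistaken agent in an echo chamber expects most people to act as she does. The public record keeps showing her more dissent than she expected, and she attributes it to private information. A mistaken agent who mostly meets opponents is surprised by the support for her view, and becomes more convinced. The argument relies on everyone seeing the same record. It does not address echo chambers that also filter observations.

### 4.2 A Few Random Acquaintances

Suppose there are $k$ equally large groups, and each forms its picture of society from $d$ groups. Every perceived distribution is then at total variation distance at least $1-d/k$ from the truth, which is nearly maximal for large $k$. Still, a fixed $d$ suffices for learning.

**Proposition 2.**

1. *Assume Assumptions 1, 3 and 4 and $w^*>0$. Let acquaintances form a uniformly random $d$-regular graph, where $d\ge\max\{3,4/(w^*)^2\}$. With probability tending to one as $k\to\infty$, learning is robustly complete.*
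2. *In the model of Theorem 4, let each of $k$ equally common types draw $d>4/\kappa_0^2$ types independently and uniformly, and adopt their empirical distribution. With probability at least $1-(2/e^2)^k$, learning is robustly complete.*

### 4.3 One-Way Attention

Without reciprocity, static equilibrium can miss the long run entirely.

**Proposition 3.** *For every $\eta>0$, there is a society with three positions that satisfies Assumptions 1, 3 and 4, has $\Lambda=\{0\}$ and $\sup_\theta\gamma_\theta(0)<0$, and in which, with probability at least $1-\eta$, $\bar z_t\ge1/3$ for all large $t$.*

In this society, each group believes that all sociable agents belong to the next group around a circle. The false belief passes from one group to the next, and is held more firmly on each round.

## 5 Conclusion

In reciprocal and diverse societies, a static criterion decides whether learning is robustly complete. When totals are perceived correctly and idiosyncratic biases are small, the least eigenvalue of the perception network gives a sharp sufficient condition. Agents can then be almost entirely wrong about one another and still all learn the truth.

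Our results use two states and two actions. Apart from small perturbations, they also require agreement on the informativeness of agents who ignore the history. The failures we construct use suitably chosen payoffs. Which of several equilibria is reached for given payoffs remains open.

## A Appendix

### A.1 Proofs for Theorem 1

We first record some estimates. All probabilities in (2) lie in $[\zeta/2,1-\zeta/2]$. The increments of $x$ are therefore bounded by $C$ and are $C$-Lipschitz in these probabilities. By (3) and the mean value theorem,
$$\Delta|\varphi_\theta|\le|\gamma_\theta|\le C|\varphi_\theta|.$$

The kernel $\beta K$ is nonnegative and symmetric, with row integrals at most one. It thus has norm at most one on $L^\infty(m)$ and on $L^2(m)$. For two camps $z,z'$ with $D(\xi)=\mu(z\ne z'\mid\xi)$, it follows that
$$\sup_\theta|\gamma_\theta(z')-\gamma_\theta(z)|\le C\sup_\xi D(\xi),\qquad\|\gamma(z')-\gamma(z)\|_{L^2(\mu)}\le C\|D\|,\tag{4}$$
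$$\big|U(z')-U(z)-\langle\varphi(z),z'-z\rangle\big|\le C\|D\|^2 .\tag{5}$$

**Proof of Lemma 1.** Fix a history and the beliefs along it. Let $\tilde x_t(\xi,b)$ be the sum of the increments (2) computed from the exact expressions (1) at these beliefs. Then $|x_t-\tilde x_t|\le C\delta t$.

For fixed $\xi$, raising $b$ raises both perceived probabilities in (1) one for one. Call them $q^R$ and $q^L$, and note that $q^L-q^R\ge\Delta$. The derivative of an increment in $b$ is $1/q^L-1/q^R$ after action $L$, and $1/(1-q^R)-1/(1-q^L)$ after action $R$. Both are at most $-\Delta$, so $\partial_b\tilde x_t\le-\Delta t$.

The biases with $|x_t-y|\le r$ therefore lie in an interval of length $2(r+C\delta t)/(\Delta t)$. Assumption 3 gives the first claim.

For $G\in\{G^R,\hat G^R,\hat G^L\}$ and the corresponding distribution of $\ell$,
$$|G(x-v_\theta)-\mathbf 1\{x>0\}|\le\Pr\big(|x|\le|\ell|+\sup|v|\big).$$
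Set $x=x_t(\theta)$ and integrate given $\xi$. By Fubini's theorem and the first claim, the result is at most $C\delta+C(E|\ell|+\sup|v|)/t$. Substituting in (1) gives the second claim. This proof does not use reciprocity. ∎

**Proof of Lemma 2.** If $z_j(\theta)\ne z_s(\theta)$ for some $j\in[s,t]$, then $|x_s(\theta)|\le C\varepsilon s$. Lemma 1 gives
$$\mu(z_j\ne z_s\mid\xi)\le C\varepsilon\qquad\text{for all }\xi\text{ and all }j\in[s,t].\tag{6}$$
Throughout the block, the true and perceived probabilities are therefore within $C\varepsilon$ of $p(z_s)$, $q_\theta(z_s)$ and $q_\theta(z_s)+\Delta$. By the condition on $S$, the frequency of action $L$ in the block is within $C\varepsilon$ of $p(z_s)$. Summing (2) proves part 1.

Call $\theta$ a *switcher* if $z_t(\theta)\ne z_s(\theta)$. For a switcher, part 1 gives
$$|x_s|\le(z_t-z_s)(x_t-x_s)\le\varepsilon s\big[(z_t-z_s)\gamma_\theta(z_s)+C\varepsilon\big].$$
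The quantities $\gamma_\theta$ and $\varphi_\theta$ have the same sign and comparable size. Considering each sign of $(z_t-z_s)\gamma_\theta(z_s)$ in turn, we obtain
$$(z_t-z_s)\varphi_\theta(z_s)\ge\frac{|x_s|}{C\varepsilon s}-C\varepsilon .\tag{7}$$

Let $C_0$ be the constant in the first claim of Lemma 1. Fix $\xi$ and put $r=D(\xi)/(2C_0)-\delta$. At most $D(\xi)/2$ of the types at $\xi$ have $|x_s|/s\le r$. The conditional integral of $|x_s|/s$ over switchers is therefore at least $rD(\xi)/2$. This also holds, trivially, if $r<0$.

Integrate (7) over switchers, using $\delta\le\varepsilon^2$ and $D\le C\varepsilon$. This gives
$$\langle\varphi(z_s),z_t-z_s\rangle\ge\|D\|^2/(C\varepsilon)-C\varepsilon^2 .$$
Part 2 follows from (5) and (6). ∎

**Proof of Lemma 3.** The quantities $x_t/t$, $\gamma$ and $U$ are bounded, and hence so is $V$. By Lemma 2(1),
$$x_t-t\gamma(z_s)=x_s-s\gamma(z_s)+O(\varepsilon^2s)$$
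uniformly in $\theta$. Divide by $t=(1+\varepsilon)s$ and use (4) to get
$$\rho_t\le\frac{\rho_s}{1+\varepsilon}+e,\qquad e=C(\varepsilon^2+\|D\|).$$
By convexity of the square,
$$\rho_t^2\le\frac{\rho_s^2}{1+\varepsilon}+\frac{1+\varepsilon}{\varepsilon}e^2\le\Big(1-\frac\varepsilon2\Big)\rho_s^2+C\varepsilon^3+\frac{C\|D\|^2}{\varepsilon}.$$
By Lemma 2(2), the last term is at most $C_1(U(z_t)-U(z_s))+C\varepsilon^2$ for a suitable $C_1$. ∎

**Proof of Lemma 4.** Pass to a subsequence converging weakly in $L^2(\mu)$ to a profile $z$. Then $\bar z^n\to\bar z$. Since $K$ is bounded, $Kz^n(\xi)\to Kz(\xi)$ for every $\xi$. Thus $\gamma(z^n)\to\gamma(z)$ pointwise, and $X^n\to\gamma(z)$ in measure.

By (3) and diversity, $\gamma(z)\ne0$ almost everywhere. Hence $z^n\to\mathbf 1\{\gamma(z)>0\}$ in $L^1(\mu)$. This limit must equal the weak limit $z$, so $z\in\Lambda$. ∎

**Generic countability.** Suppose there are finitely many positions. Let the bias at position $i$ be $o_i$ plus a variable with a continuous positive density on a compact interval and quantile function $Q_i$.

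An equilibrium is determined by the shares $w_i$ of members at each position. Fix which shares equal $0$, equal $1$, or are interior. The interior shares solve
$$o_i=h\Big(n^R+\beta\sum_jm_jw_j\Big)-\hat n^R-\beta\sum_jK(i,j)m_jw_j-Q_i(w_i).$$
The right side is a $C^1$ map between spaces of equal dimension. By Sard's theorem, for almost every $o$ its solutions are isolated, and hence countable. There are finitely many cases to fix. ∎

### A.2 Proof of Theorem 2

**Lemma 5.** *Assume Assumptions 1–3. Suppose there are $c,r,\rho>0$ such that:*

*(i) on a fixed set of types of full measure, $\gamma_\theta(z)\le-c$ for every camp with $\bar z\le r$;*

*(ii) if $z=\mathbf 1\{X>0\}$ and $\|X-\gamma(z)\|_{L^2(\mu)}\le\rho$, then $\bar z\le r$.*

*Then learning is robustly complete, with $\delta$ depending only on $c,\rho,\zeta,\Delta,\bar f$.*

*Proof.* Let $C$ exceed the constants in Lemmas 2 and 3 and the bound on increments. Choose $\varepsilon\le1$ with $C\varepsilon\le\min\{\rho^2,c\}/4$, and let $\delta=\min\{\varepsilon^2/4,\zeta/2\}$.

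Take an integer $t_0\ge2/\varepsilon$ and set $t_{j+1}=\lfloor(1+\varepsilon)t_j\rfloor$. These blocks have relative lengths in $[\varepsilon/2,\varepsilon]$. By Azuma's inequality and the Borel-Cantelli lemma, almost surely all but finitely many are good, whatever the payoffs.

On a good block with $\rho_{t_j}>\rho$, Lemma 3 shows that $V$ falls by at least $\varepsilon\rho^2/8$. Since $V$ is bounded, there is a $j$ such that $\rho_{t_j}\le\rho$ and all blocks from $j$ on are good. By (ii), $\bar z_{t_j}\le r$.

By (i) and Lemma 2(1), almost every type's belief falls by at least $c(t_{j+1}-t_j)/2$ over block $j$. In particular $\bar z_{t_{j+1}}\le r$, so the same holds for every later block. Within any later block $i$, beliefs move by at most $C\varepsilon t_i\le ct_i/4$. Therefore $\limsup_tx_t(\theta)/t<0$ for almost every $\theta$. ∎

**Lemma 6.** *Assume Assumption 1. Let $z$ be a camp such that, for some $c>0$, $(2z(\theta)-1)\gamma_\theta(z)\ge c$ almost everywhere. Give members $v_\theta=-M$ and all others $v_\theta=M$. With probability tending to one as $M\to\infty$, almost every member learns $L$ and almost every other type learns $R$.*

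*Proof.* Let $y_t=(2z-1)(x_t-v)$, so that $y_0=M$. Suppose $y_s\ge M/2$ almost everywhere for all $s<t$. For large $M$, the probabilities (1) in these periods are uniformly close to $p(z)$, $q_\theta(z)$ and $q_\theta(z)+\Delta$. Summing (2) gives
$$|x_t-t\gamma(z)|\le ct/4+C|S_t|.$$
On the event that $C|S_t|\le M/2+ct/4$ for all $t$, induction yields $y_t\ge M/2+ct/2$ for all $t$. By Azuma's inequality, this event fails with probability at most
$$\sum_{t\ge1}2\exp\!\Big(-\frac{(M/2+ct/4)^2}{2C^2t}\Big),$$
which tends to zero as $M\to\infty$. ∎

**Proof of Theorem 2.** *Part 2.* The shifted society satisfies Assumption 1 with $\zeta/2$ in place of $\zeta$. At each position, members are the types with bias below a cutoff. The shift therefore moves members and non-members apart, and preserves Assumption 3. By (3), members now have drift at least $\Delta\delta$ at $z$, and others have drift at most $-\Delta\delta$. Apply Lemma 6.

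*Part 1, sufficiency.* Since $K$ is bounded, $\gamma_\theta(z)\to\gamma_\theta(0)$ uniformly in $\theta$ as $\bar z\to0$. This gives condition (i) of Lemma 5. If (ii) failed for every $\rho$, Lemma 4 would give an equilibrium with $\bar z\ge r$, contrary to $\Lambda=\{0\}$.

*Part 1, necessity.* By Theorem 1, $\Lambda$ is non-empty. If it contains a nonzero camp, part 2 shows that learning is not robustly complete.

If $\operatorname{ess\,sup}\gamma_\theta(0)\ge0$, lower every bias by $\delta$. By (3), a positive mass of types now has positive drift at the camp $0$. If learning were complete, the probabilities (1) would converge to their values at $0$ by dominated convergence. Since $S_t/t\to0$, these types would have $x_t\to+\infty$, a contradiction. ∎

### A.3 Proof of Theorem 3

We have $\Gamma(p,q)=(p-\tau(q))\int_q^{q+\Delta}\chi$, and the integral is at least $4\Delta$. The margin $\tau(q)-q$ is the mean of $r\in[0,\Delta]$ under the density proportional to $\chi(q+r)$. Its derivative in $q$ is the covariance of $r$ and $(\log\chi)'(q+r)$. This is nonnegative because $\log\chi$ is convex.

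Under Assumption 4, $q_\theta(z)\ge n^R-\bar b$. Hence
$$\tau(q_\theta(z))\ge q_\theta(z)+\beta w^*+\bar b\ge n^R+\beta(Kz+w^*).$$
It follows that
$$\gamma_\theta(z)\le-4\Delta\beta\,(w^*+Kz-\bar z)\qquad\text{whenever }w^*+Kz-\bar z\ge0.\tag{8}$$

Let $z$ be a camp of mass $w$, and put $A=\langle z,w^*+Kz-w\rangle$. Symmetry and $K1=1$ give
$$\langle z,Kz\rangle=w^2+\langle z-w,K(z-w)\rangle\ge w^2-\lambda w(1-w).$$
Thus $A\ge w(w^*-\lambda(1-w))$. Since $Kz\ge0$, also $A\ge w(w^*-w)$. Adding $\lambda$ times the second inequality to the first yields
$$(1+\lambda)A\ge w\,\big(w^*-\lambda(1-w^*)\big).\tag{9}$$

*Part 1.* In an equilibrium, members have $\gamma_\theta>0$, so $w^*+Kz-w<0$ for them by (8). If $w>0$, then $A<0$, which contradicts (9). Also, $\gamma_\theta(0)\le-4\Delta\beta w^*$ by (8). Theorem 2 now shows that learning is robustly complete.

For the uniform tolerance we check Lemma 5. By (8), condition (i) holds with $r=w^*/2$ and $c=2\Delta\beta w^*$. In condition (ii), members have $X>0$, so the negative part of $\gamma_\theta(z)$ is at most $|X-\gamma_\theta(z)|$ for them. By (8), $A\le\rho/(4\Delta\beta)$. Since $\lambda\le1$, (9) gives $w\le w^*/2$ as soon as
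$$\rho\le\Delta\beta w^*\big(w^*-\lambda(1-w^*)\big).$$

*Part 2.* Let $w=\lambda/(1+\lambda)\in(w^*,1/2]$. Take positions $1$ and $2$ with masses $w$ and $1-w$, and set
$$K(1,1)=0,\qquad K(1,2)=K(2,1)=\frac1{1-w},\qquad K(2,2)=\frac{1-2w}{(1-w)^2}.$$
Then $K1=1$, and the other nonzero eigenvalue is $-w/(1-w)=-\lambda$. Let biases be uniform on $[-\bar b,-\bar b+\sigma]$. Because $w>w^*$, we can choose $\sigma\in(0,2\bar b]$ with $\tau(n^R-\bar b+\sigma)<n^R+\beta w$.

Let $z$ consist of position $1$. Members have $Kz=0$, so their drift is positive and bounded away from zero. Others have $Kz>w$, so their drift is at most $-4\Delta\beta w^*$ by (8). Apply Lemma 6. ∎

### A.4 Proof of Theorem 4

Let $e_t(\theta)=G^R(x_t(\theta)-v_\theta)$, let $\bar e_t=\int e_t\,d\mu$, and write $P_\theta e_t=\int e_t\,dP_\theta$. For small $\delta$, all action probabilities are bounded away from $0$ and $1$, and $\hat\psi^L_t-\hat\psi^R_t\ge\Delta/2$. By (2), each action $R$ then lowers every belief by at least $\Delta/2$.

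Fix $C\ge1$, depending only on $n^R,n^L,\beta$, that bounds both the increments (2) and the integral of $\chi$ over the possible probabilities. Since $\chi\ge4$, the expected increment is at most
$$C(\psi_t-\hat\psi^R_t)^+-2(\hat\psi_t^L-\hat\psi_t^R)^2.$$
With $c=\Delta^2/8$ and $\delta\le c/C$, this gives
$$E_t[x_{t+1}(\theta)-x_t(\theta)]\le C(\bar e_t-P_\theta e_t)^+-2c.\tag{10}$$

Set $w_0=c/C$, $\kappa_0=w_0^2/4$ and $\eta=w_0^2/8$. Choose $M$ so large that:

- $e_t\ge1-\eta$ wherever $x_t\ge M$, and $e_t\le\eta$ wherever $x_t\le-M$;
- $C^2/(2M)\le cw_0/8$ and $\exp(-cM/C^2)\le w_0/8$.

*Step 1: Infinitely often, few types are firmly mistaken.* Let $W_s=\{e_t>s\}$, so that
$$\bar e_t-P_\theta e_t=\int_0^1\big(\mu(W_s)-P_\theta(W_s)\big)\,ds.$$
A type with $x_t\ge M$ belongs to $W_s$ for every $s<1-\eta$. Hence
$$\int_{\{x_t\ge M\}}(\bar e_t-P_\theta e_t)^+d\mu\le\kappa+\eta .$$

Let $J$ vanish on $(-\infty,M]$, with $J'$ rising linearly to one on $[M,2M]$ and equal to one thereafter. Put $H_t=\int J(x_t)\,d\mu\ge0$. Taylor's formula and (10) give
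$$E_t[H_{t+1}-H_t]\le C(\kappa+\eta)+\frac{C^2}{2M}-2c\,\mu(x_t\ge2M).$$
The first two terms sum to less than $cw_0/2$. The process $H$ is nonnegative and has bounded increments. By the strong law for martingales, the time average of the left side has nonnegative lower limit. Almost surely, therefore, $\mu(x_t\ge2M)<w_0/4$ infinitely often.

From any such time, a run of $\lceil8M/\Delta\rceil$ actions $R$ has probability bounded away from zero. It leads to a time $T$ with $\mu(x_T>-2M)\le w_0/4$.

*Step 2: From such a time, mistakes stay rare with probability at least one half.* Let $T'$ be the first time from $T$ on at which $\bar e_t>w_0$. Before $T'$, (10) shows that every type has drift at most $-c$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we find that $\exp(cx_t(\theta)/C^2)$, stopped at $T'$, is a supermartingale.

A type with $x_T\le-2M$ thus exceeds $-M$ at some time in $[T,T']$ with probability at most $w_0/8$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ such types have mass at most $w_0/4$. On that event $T'=\infty$, since otherwise $\bar e_{T'}\le w_0/2+\eta<w_0$.

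*Step 3: Conclusion.* Let $\mathcal E$ be the event that $\bar e_t\le w_0$ for all large $t$. By Steps 1 and 2, its conditional probability exceeds a positive constant infinitely often, almost surely. Lévy's zero-one law gives $\Pr(\mathcal E)=1$.

On $\mathcal E$, every drift is eventually at most $-c$. By the strong law, $x_t(\theta)\to-\infty$ almost surely for each $\theta$. Fubini's theorem completes the proof. ∎

### A.5 Proofs from Section 4

**Proof of Proposition 1.** Part 1 is Theorem 3 with $\lambda=0$.

For part 2, take a function $g$ of position with $\langle g,Kg\rangle<0$. After truncating, centering and scaling, we may assume $\bar g=0$ and $|g|\le1/2$. Let biases be uniform on $[-b_0,b_0]$ at every position, where $b_0$ is small enough that Assumption 1 and $w^*>0$ hold with $\bar b=2b_0$. Since $h(p)\ge p-\Delta$,
$$U(\tfrac12+g)\ge-\tfrac12\Delta-\tfrac12\beta\langle g,Kg\rangle,$$
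which exceeds $U(0)=0$ for small $\Delta$.

Because $K$ is bounded, $U$ is weakly sequentially continuous on the weakly compact set of profiles. It therefore has a maximizer $z\ne0$. The first-order condition gives $z=\mathbf 1\{\varphi(z)>0\}$ almost everywhere, so $z\in\Lambda$. Apply Theorem 2(2) with $\delta=b_0$, taking $b_0\le\zeta/2$. ∎

**Proof of Proposition 2.** We use the following theorem of Friedman (2008). For fixed $d\ge3$ and $\epsilon>0$, with probability tending to one, all adjacency eigenvalues of a random $d$-regular graph other than the largest are at most $2\sqrt{d-1}+\epsilon$ in absolute value. Hence $\lambda\le2/\sqrt d\le w^*$ with probability tending to one, and Theorem 3 gives part 1.

For part 2, fix $W$ and let
$$Z_W=\frac1k\sum_{i=1}^k\big(\mu(W)-P_i(W)\big)^+.$$
Each $P_i(W)$ has mean $\mu(W)$ and variance at most $1/d$, so $EZ_W\le1/\sqrt d$. Changing one of the $kd$ draws changes $Z_W$ by at most $1/(kd)$. The bounded differences inequality gives $\Pr(Z_W>2/\sqrt d)\le e^{-2k}$.

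A union bound over the $2^k$ sets shows that $\kappa\le2/\sqrt d<\kappa_0$ with the stated probability. Apply Theorem 4. ∎

**Proof of Proposition 3.** Take three equally common positions, indexed modulo $3$, with $K(i,i+1)=3$ and all other entries zero. Let $\beta$ be small, $\hat n^\omega=n^\omega$, $n^R=1/2$ and $\Delta=\beta^2$. Let biases be uniform on $[-\bar b,\bar b]$, with $\bar b\le\Delta$ small enough that $w^*>0$.

*Equilibria.* In an equilibrium, the shares of members satisfy $w_i=\Phi(w_{i+1})$ for a single nonincreasing function $\Phi$. Each $w_i$ is then a fixed point of the nonincreasing map $\Phi\circ\Phi\circ\Phi$, so the shares are equal and $Kz=\bar z$. Inequality (8) does not use reciprocity. It gives $\Lambda=\{0\}$ and $\sup\gamma_\theta(0)<0$.

*A linear approximation.* Give the three groups payoffs $v=(-2M,M,M)$, and let $y_t=x_t-v$. Let $w_{i,t}$ be the share of group $i$ with $y_t>0$. Put $\sigma=4\Delta\beta/3$ and $T_t=M+\sigma t$. Define $Y_0=(2M,-M,-M)$ and
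$$Y_{i,t+1}-Y_{i,t}=\sigma\,(w_{i,t}+w_{i+2,t}-2w_{i+1,t}).\tag{11}$$

Lemma 1, centered at $y=v_i$, shows that the probabilities (1) are within $B'/(t+1)$ of their values at the camp $\mathbf 1\{y_t>0\}$. Here $B'$ does not depend on $M$. Moreover, $\chi=4+O(\beta^2)$ on the relevant range. By (2), the increment of $y_t$ for a type in group $i$ equals (11) plus
$$4\Delta(I_{t+1}-\psi_t)+O(\beta\sigma)+O\big(B'/(t+1)\big).$$

Fix a small absolute constant $\varepsilon>0$. Choose $\beta$ small and then $M$ large. By Azuma's inequality, with probability at least $1-\eta$,
$$|y_t(\theta)-Y_{i,t}|\le\varepsilon T_t\qquad\text{for all }t,\text{ all }i\text{ and all }\theta\text{ in group }i.$$
We work on this event.

*Growth.* The coordinates of $Y_t$ sum to zero, so $N_t\equiv\max_i|Y_{i,t}|$ equals $\sum_iY_{i,t}^+$. We show by induction that $N_t\ge T_t/2$.

Call period $t$ *regular* if $|Y_{i,t}|>2\varepsilon T_t$ for every $i$. In a regular period $w_{i,t}=\mathbf 1\{Y_{i,t}>0\}$, and (11) shows that $N$ rises by exactly $\sigma$. In any other period, $N$ falls by at most $2\sigma$.

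Suppose $N_t\ge T_t/2$ and $|Y_{i,t}|\le2\varepsilon T_t$. The other two coordinates then have opposite signs and absolute values at least $T_t/3$. They stay outside the band $\pm2\varepsilon T$ for at least $T_t/(10\sigma)$ periods. During that time, (11) moves $Y_i$ by at least $\sigma$ per period in a fixed direction.

An irregular spell therefore lasts $O(\varepsilon T_t/\sigma)$ periods, and the next one cannot start until $T$ has grown by a factor of $1.1$. Summing the geometric series, there are $O(\varepsilon T_t/\sigma)$ irregular periods before $t$. Hence
$$N_t\ge2M+\sigma t-O(\varepsilon T_t)\ge T_t/2,$$
which closes the induction.

It follows that $\max_iY_{i,t}\ge T_t/4$ for every $t$. For all large $t$, one entire group therefore has $x_t>0$. ∎
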